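\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title[A Nonlinear Marcus--Pisier Theorem]{A Nonlinear Marcus--Pisier Theorem for Polynomial Dispersive Equations on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q55, 35R60, 42A61, 60G15, 11B30}

\begin{abstract}
Consider $i\partial_tu=\omega(D)u+F(u,\overline u)$ on $\T^d$, where $\omega$ is any real symbol and $F$ is any polynomial without constant term. Take as initial data a random Fourier series with Gaussian, Rademacher or Steinhaus coefficients, and fix a finite $q\ge\max(2,\deg F)$. We prove that the Picard series almost surely converges absolutely in $L^q_tC_x$ on some time interval if and only if the initial data is almost surely bounded. The sum is then the unique local solution in $C_tL^2_x\cap L^q_tL^\infty_x$. No Sobolev regularity beyond $L^2$ is assumed, and the constants depend neither on $\omega$ nor on $d$. The proof rests on a random tensor estimate that keeps the pairings and on an optimal bound for the iterated sumsets of a large spectrum.
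\end{abstract}

\maketitle

\section{Introduction}

Random Fourier series are bounded under much weaker conditions than Sobolev embedding requires. Let $a\in\ell^2(\Z^d)$ and
\begin{equation}\label{eq:series}
u_0(x)=\sum_{n\in\Z^d}a_ng_ne^{in\cdot x},\qquad x\in\T^d=(\R/2\pi\Z)^d.
\end{equation}
We call the $g_n$ \emph{classical} if they are independent and all standard real Gaussian, all standard complex Gaussian, all uniform on $\{\pm1\}$, or all uniform on the unit circle. In this case the theorem of Paley and Zygmund \cite{PZ30,K85} says that $u_0$ is almost surely continuous if, for some $\varepsilon>0$,
\begin{equation}\label{eq:PZ}
\sum_n|a_n|^2\log^{1+\varepsilon}(2+|n|)<\infty.
\end{equation}
Building on the work of Dudley and Fernique, Marcus and Pisier \cite{MP81} found the exact condition. With $\gamma_n$ independent standard real Gaussians, put
\[
M(a):=\sup_{\Lambda\subset\Z^d\text{ finite}}\E\Big\|\sum_{n\in\Lambda}|a_n|\gamma_ne^{in\cdot x}\Big\|_{L^\infty}.
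\]
If $M(a)<\infty$, then $u_0$ is almost surely continuous. If $M(a)=\infty$, then almost surely $u_0\notin L^\infty$. This condition involves only the moduli $|a_n|$, so it is preserved by every linear dispersive flow, although such flows are usually unbounded on $L^\infty$.

A nonlinear flow destroys the independence of the coefficients. The theory of random tensors of Deng, Nahmod, and Yue \cite{DNY22} was designed to follow what remains of it. Its central estimate, in the form proved by Kaneshiro \cite{K25}, charges a factor $\sqrt{\log N}$ for each Gaussian of frequency at most $N$ in a renormalized product. This is also the cost behind \eqref{eq:PZ}, and the estimate makes no reference to dispersion. One may therefore ask whether boundedness of the data is, by itself, enough to solve the equation. We show that it is.

\begin{definition}[Equations]\label{def:eq}
Let $m,p\ge1$. For $n\in\Z^d$, let $\omega(n)$ be a Hermitian $m\times m$ matrix and $Q(n)$ an $m\times m$ matrix of norm at most $1$. For $1\le b\le p$, let $F_b:(\C^m)^b\to\C^m$ be complex multilinear, of norm at most $c_b$. We consider
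\begin{equation}\label{eq:system}
i\partial_tu=\omega(D)u+Q(D)\sum_{b=1}^pF_b(u,\dots,u),\qquad u(0)=u_0,
\end{equation}
and we write $\Phi(\rho):=\sum_bc_b\rho^b$. With $U(t):=e^{-it\omega(D)}$ and
\[
\cI f(t):=-i\int_0^tU(t-s)Q(D)f(s)\,ds,
\]
a \emph{solution} is a function satisfying $u=U(t)u_0+\sum_b\cI F_b(u,\dots,u)$.
\end{definition}

A scalar equation
\begin{equation}\label{eq:scalar}
i\partial_tu=\omega(D)u+F(u,\overline u),
\end{equation}
where $\omega:\Z^d\to\R$ and $F$ is a polynomial of degree at most $p$ with $F(0,0)=0$, will be regarded as a system \eqref{eq:system} for the pair $(u,\overline u)$.

\begin{definition}[Picard series]\label{def:picard}
Fix $\max(2,p)\le q<\infty$ and let
\[
X_T:=L^q\big([0,T],\tfrac{dt}{T};C(\T^d)\big).
\]
A \emph{tree} is a finite ordered rooted tree in which each vertex is either a leaf or a node with between $1$ and $p$ children. If $\sigma$ is a single leaf, set $u_\sigma:=U(t)u_0$. If the subtrees below the root of $\sigma$ are $\sigma_1,\dots,\sigma_b$, set $u_\sigma:=\cI F_b(u_{\sigma_1},\dots,u_{\sigma_b})$. The Picard series \emph{converges absolutely in $X_T$} if all $u_\sigma$ belong to $X_T$ and $\sum_\sigma\|u_\sigma\|_{X_T}<\infty$.
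\end{definition}

\begin{theorem}[Nonlinear Marcus--Pisier theorem]\label{thm:main}
Consider \eqref{eq:scalar} in any dimension $d\ge1$, with any real symbol $\omega$. Let $u_0$ be the series \eqref{eq:series} with classical $g_n$. The following are equivalent.
\begin{enumerate}
\item[(i)] Almost surely, $u_0\in L^\infty(\T^d)$.
\item[(ii)] Almost surely, the Picard series converges absolutely in $X_T$ for some $T>0$.
\end{enumerate}
When they hold, the sum of the series is the unique solution in the class
\begin{equation}\label{eq:class}
C([0,T];L^2(\T^d))\cap L^q([0,T];L^\infty(\T^d)).
\end{equation}
\end{theorem}

We deduce this from a quantitative statement for systems. As in \cite{K25}, we write $g^{+1}=g$ and $g^{-1}=\overline g$. The two signs allow for real-valued data.

\begin{theorem}[Quantitative form]\label{thm:quant}
Let $(g_n)$ be independent, symmetric, complex random variables with $\E|g_n|^{2k}\le\E\gamma_n^{2k}$ for all $k\ge1$. Let $a_n\ge0$ satisfy $M(a)<\infty$, let $v_n^{\pm1}\in\C^m$ have norm at most $1$, and consider \eqref{eq:system} with
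\begin{equation}\label{eq:data}
u_0=\sum_{n\in\Z^d}\sum_{\iota=\pm1}a_ng_n^\iota\,v_n^\iota e^{i\iota n\cdot x}.
\end{equation}
There is a constant $C_q$, depending only on $q$, with the following property. If $\lambda\ge1$ and $R,T>0$ satisfy
\[
R\ge C_q\big(M(a)+\lambda\|a\|_{\ell^2}\big),\qquad 8T\Phi(R)\le R,
\]
then with probability at least $1-e^{-\lambda^2}$ we have $\sum_\sigma\|u_\sigma\|_{X_T}\le R$, and $\sum_\sigma u_\sigma$ is the unique solution in the class \eqref{eq:class}.
\end{theorem}

The quantity $M(a)+\lambda\|a\|_{\ell^2}$ is the bound that Gaussian concentration gives for $\|u_0\|_{L^\infty}$. Thus the guaranteed lifespan is comparable to that of the ordinary differential equation $\dot\rho=\Phi(\rho)$ started from a constant multiple of this bound. The case $\omega=0$ shows that no more can be expected in this generality.

\begin{example}
Suppose that $a$ satisfies \eqref{eq:PZ}. This holds for the Fourier coefficients of any $f\in H^s(\T^d)$ with $s>0$. Then the following problems have almost sure local solutions.
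\begin{enumerate}
\item The equation $i\partial_tu+\Delta u=\pm|u|^{2k}u$, for every $k$ and $d$, on every flat torus. The same holds with $\Delta$ replaced by a fractional, hyperbolic or degenerate operator with real symbol.
\item The wave equation $\partial_t^2v-\Delta v=P(v)$ for a real polynomial $P$ with $P(0)=0$, when $u=v+i\langle D\rangle^{-1}\partial_tv$ has the data \eqref{eq:series}. Here $u$ solves $i\partial_tu=\langle D\rangle u-\langle D\rangle^{-1}(v+P(v))$ with $v=\operatorname{Re}u$.
\item The Schr\"odinger equation in (1) on $\R$, with quasi-periodic data $u_0(\alpha x)$ for any $\alpha\in\R^d$. Take $\omega(n)=(\alpha\cdot n)^2$ and restrict the Picard series to a line. No Diophantine condition is needed.
\end{enumerate}
Condition \eqref{eq:PZ} with $\varepsilon=0$ does not imply (i). For instance, the lacunary series with $a_{2^j}=1/(j\log j)$, $j\ge2$, is almost surely unbounded.
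\end{example}

The Cauchy theory with random data goes back to Bourgain \cite{B96}, and Burq and Tzvetkov \cite{BT08} introduced the randomization of an arbitrary function as initial data. For the Schr\"odinger equation on $\T^d$, the results of \cite{B96,NS15,Y21,DNY22,L26} concern the particular coefficients $a_n=\langle n\rangle^{-\alpha}$ and rely on lattice point counting. For these coefficients and Wick-ordered power nonlinearities, \cite{DNY22} reaches negative regularities, which our theorem does not cover. For general coefficients on $\T^d$, the survey \cite{BOP19} raises the problem of going below the deterministic critical regularity for the cubic equation. On $\R^d$, Casteras, F\"oldes, and Uraltsev \cite{CFU24} reach all positive regularities for the cubic equation in dimension three, with thresholds that grow with $d$ in high dimensions; see also \cite{CFOU24}. Equations without nonlinear smoothing were treated by Bringmann \cite{Br21} and by Camps, Gassot, and Ibrahim \cite{CGI22}, again with the help of dispersion. Bounding each Picard iterate, as in \cite{CCMNS20}, is a different matter from summing them. Indeed, $\E|u_0(x)|^{2k}$ grows factorially in $k$ for Gaussian data, so moment bounds alone cannot sum the series.

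Our proof has four components:
\begin{enumerate}
\item[(i)] a bound on the sumsets of a large spectrum (Lemma~\ref{lem:sumset}), which splits any bounded random series into levels, the $j$th of which behaves as if it had $2^j$ generators;
\item[(ii)] a tensor norm that records the pairings and satisfies a merging estimate with constant $1$ (Section~\ref{sec:pairings});
\item[(iii)] a probabilistic estimate for trees with at most $2^j$ leaves of level $j$ (Lemma~\ref{lem:light});
\item[(iv)] a deterministic estimate, based on $L^2$ conservation for the linear flow, for the remaining trees (Lemma~\ref{lem:heavy}).
\end{enumerate}

\begin{remark}
Several ideas come from elsewhere. Conditioning on low frequencies and viewing the solution as a tensor in the high ones follows \cite{Br21,DNY22}. The inductive use of a random tensor estimate together with a merging estimate follows \cite{DNY22,K25}. Lemma~\ref{lem:sumset} refines a consequence of Chang's lemma \cite{C02}. Its proof uses an inequality of Regev and Stephens-Davidowitz \cite{RS17}, the halving argument of discrepancy theory \cite{LSV86}, and Ruzsa's covering argument \cite{TV06}. The bookkeeping in Lemma~\ref{lem:heavy} is reminiscent of Siegel's treatment of small divisors \cite{S42}.
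\end{remark}

\begin{remark}
The solution is continuous in $x$ for almost every $t$. One cannot take $q=\infty$ for all $\omega$: if $\omega$ grows fast enough and $a\notin\ell^1$, even the linear solution is unbounded in $(t,x)$. The implication (ii)$\Rightarrow$(i) concerns the Picard series only. We do not claim that unbounded data never admit solutions.
\end{remark}

\section{Background}

The torus carries its Haar probability measure, and $C$ denotes absolute constants. For $S\subset\Z^d$ we write $kS=S+\dots+S$ for the $k$-fold sumset, with $0S=\{0\}$, and $2\cdot S=\{2n:n\in S\}$ for the dilate.

\subsection{Deterministic background}

The operators $U(t)$ and $Q(D)$ are contractions on $L^2$, and $b\le q$. Hence H\"older's inequality gives, for each $i_0\le b$,
\begin{equation}\label{eq:duhamel}
\sup_{t\le T}\|\cI F_b(f_1,\dots,f_b)(t)\|_{L^2}\le Tc_b\,\|f_{i_0}\|_{L^q(dt/T;L^2)}\prod_{i\ne i_0}\|f_i\|_{X_T}.
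\end{equation}
Apart from translation invariance, this is all that we use about the equation.

For a tree $\sigma$, let $c(\sigma)$ be the product over its nodes of $Tc_b$, where $b$ is the number of children of the node. Put $\cG(y):=\sum_\sigma c(\sigma)y^{\#\text{leaves}(\sigma)}$.

\begin{lemma}[Sums over trees]\label{lem:treesum}
If $8T\Phi(R)\le R$ and $0\le y\le7R/8$, then $\cG(y)\le y+R/8$.
\end{lemma}

\begin{proof}
The sums $\cG_n$ over trees of depth at most $n$ satisfy $\cG_0=y$ and $\cG_{n+1}=y+T\Phi(\cG_n)$. The bound follows by induction on $n$.
\end{proof}

\begin{lemma}[Nikolskii's inequality]\label{lem:nik}
If $f:\T^d\to\C^m$ has Fourier support in a finite set $\Lambda$ and $r\ge2$ is even, then $\|f\|_{L^\infty}\le|\tfrac r2\Lambda|^{1/r}\|f\|_{L^r}$.
\end{lemma}

\begin{proof}
By pairing with a unit vector we may assume that $f$ is scalar. Apply the Cauchy--Schwarz inequality to the Fourier series of $f^{r/2}$.
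\end{proof}

\begin{lemma}[Gaussian mass of cosets \cite{RS17}]\label{lem:RS}
Let $\mathcal L$ be a subgroup of $\Z^\nu$, and let $\rho(x):=\sum_{z\in\mathcal L+x}e^{-|z|^2}$. Then
\[
\rho(x)^2\rho(y)^2\le\rho(0)^2\rho(x+y)\rho(x-y).
\]
\end{lemma}

\begin{proof}
We recall the argument. For $c\in\mathcal L/2\mathcal L$, where $2\mathcal L$ is the dilate, let $V_c(x):=\sum_{z\in c+x}e^{-|z|^2/2}$. The map $(z,z')\mapsto(z+z',z-z')$ sends $\mathcal L^2$ bijectively onto the pairs that are congruent modulo $2\mathcal L$. By the parallelogram law,
\[
\rho(x)\rho(y)=\sum_cV_c(x+y)V_c(x-y).
\]
Taking $y=0$ gives $\sum_cV_c(x)^2=\rho(x)\rho(0)$. Now use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Probabilistic background}

We need Fernique's lower bound for stationary Gaussian processes, in the following form. See \cite{F75}, \cite{MP81}, or \cite[Chapter 7]{T21}.

\begin{lemma}[Fernique]\label{lem:fernique}
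Let $\delta(y)^2:=\sum_n|a_n|^2|e^{in\cdot y}-1|^2$. For $j\ge0$, let $\epsilon_j$ be the least $\epsilon\ge0$ for which $\{\delta\le\epsilon\}\subset\T^d$ has measure at least $e^{-2^j}$. Then $\sum_{j\ge0}2^{j/2}\epsilon_j\le CM(a)$, with $C$ independent of $d$.
\end{lemma}

We also use two standard facts about Wick products \cite{J97}. Let $K$ be a finite set. A \emph{pairing} of $K$ is a family $\pi$, possibly empty, of disjoint two-element subsets of $K$. First,
\begin{equation}\label{eq:wick}
\prod_{\ell\in K}\gamma_{n_\ell}=\sum_\pi\ \prod_{\{\ell,\ell'\}\in\pi}\mathbf 1_{n_\ell=n_{\ell'}}\ :\!\prod_{\ell\text{ unpaired}}\gamma_{n_\ell}\!:.
\end{equation}
Second, the Wiener isometry and hypercontractivity give, for $r\ge2$,
\begin{equation}\label{eq:hyper}
\Big\|\sum_{n_1,\dots,n_k}h_{n_1\dots n_k}:\!\gamma_{n_1}\cdots\gamma_{n_k}\!:\Big\|_{L^r(\PP)}\le(rk)^{k/2}\|h\|_{\ell^2}.
\end{equation}

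\section{Large Spectra}

The aim of this section is to turn the condition $M(a)<\infty$ into arithmetic information about the frequencies.

\begin{lemma}[Sumsets of a large spectrum]\label{lem:sumset}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\kappa\ge1$, let $B\subset\T^d$ have measure $|B|\ge e^{-\kappa}$, and let
\[
S:=\Big\{n\in\Z^d:\frac1{|B|}\int_B(1-\cos n\cdot y)\,dy\le\varepsilon_0\Big\}.
\]
Then $|kS|\le(2+k/\kappa)^{C\kappa}$ for all $k\ge0$.
\end{lemma}

Chang's lemma gives $(2k+1)^{C\kappa}$. This is too weak for us by a factor $\log\kappa$ in the exponent when $k$ is comparable to $\kappa$. The bound of the lemma is optimal up to the value of $C$. To see this, let $B$ be a cube of small fixed side length with $d$ comparable to $\kappa$, so that $S$ contains the coordinate vectors.

\begin{proof}
\emph{Step 1: a distribution that is spread over $S$.} Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent integer-valued variables with $\PP(\zeta=z)$ proportional to $e^{-z^2}$. Numerically,
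\[
\PP(|\zeta|=1)>0.41,\qquad \E e^{|\zeta|}<e.
\]
The function $\varphi(t):=\E e^{i\zeta t}$ is smooth, even and periodic, and it is positive by Poisson summation. Hence $-\log\varphi(t)\le C_0(1-\cos t)$ for an absolute constant $C_0$. We take $\varepsilon_0:=1/(8C_0)$.

Given a list $n_1,\dots,n_\nu\in S$, let $f(s):=\PP(\sum_l\zeta_ln_l=s)$. Since $\varphi>0$, Fourier inversion shows that $f(s)\le f(0)$. Jensen's inequality on $B$ gives
\begin{equation}\label{eq:f0}
f(0)=\int_{\T^d}\prod_{l\le\nu}\varphi(n_l\cdot y)\,dy\ge e^{-\kappa-\nu/8}.
\end{equation}
Start with the empty list. As long as some $n\in S$ has $f(n)<e^{-1}f(0)$, append it. This replaces $f(0)$ by
\[
\E f(\zeta n)\le\big(1-0.41(1-e^{-1})\big)f(0)\le e^{-1/4}f(0).
\]
After $\nu$ steps we have $f(0)\le e^{-\nu/4}$. By \eqref{eq:f0}, the process stops with $\nu\le8\kappa$, and then $f(0)\ge e^{-2\kappa}$.

\emph{Step 2: a substitute for the square of a Euclidean norm.} On the group generated by the final list, define $\psi(s):=\log(f(0)/f(s))$. This function is even and nonnegative. The group contains $S$, and $\psi\le1$ on $S$. Lemma~\ref{lem:RS}, applied to $\mathcal L=\{z\in\Z^\nu:\sum_lz_ln_l=0\}$, gives
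\begin{equation}\label{eq:para}
\psi(s+s')+\psi(s-s')\le2\psi(s)+2\psi(s').
\end{equation}
In particular, $\psi(s+s')\le2\psi(s)+2\psi(s')$.

Let $E(t):=\{\psi\le t\}$. If $s\in E(t)$, then
\[
f(s)\ge e^{-t-2\kappa}>\PP\Big(\sum_{l\le\nu}|\zeta_l|>t+10\kappa\Big),
\]
by the exponential Markov inequality. So $s=\sum_lz_ln_l$ for some $z\in\Z^\nu$ with $\sum_l|z_l|\le t+10\kappa$. Counting such $z$ yields
\begin{equation}\label{eq:Et}
|E(t)|\le(2+t/\kappa)^{C\kappa}.
\end{equation}

\emph{Step 3: halving.} Let $i\ge1$ and $s_1,\dots,s_{2^i}\in S$. By \eqref{eq:para}, we can choose signs one at a time so that $\psi(\sum_l\pm s_l)\le2^i$. After changing all the signs if necessary, at most half of them are negative. The sum $\sum_ls_l$ equals the signed sum plus twice the sum of the negatively signed terms. Since $0\in S$, we obtain
\begin{equation}\label{eq:halving}
2^iS\subset E(2^i)+2\cdot(2^{i-1}S).
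\end{equation}

\emph{Step 4: covering.} Choose a maximal set $W_i'\subset E(6\cdot2^i)$ for which the translates $s+E(2^{i-2})$, $s\in W_i'$, are disjoint. These translates lie in $E(2^{i+4})$, and $E(2^{i-2})-E(2^{i-2})\subset E(2^i)$. Therefore
\[
E(6\cdot2^i)\subset W_i'+E(2^i),\qquad|W_i'|\le\frac{|E(2^{i+4})|}{|E(2^{i-2})|}.
\]
Set $W_0:=\{0\}$ and $W_i:=2\cdot W_{i-1}+W_i'$. Since $E(2^i)+2\cdot E(2^{i-1})\subset E(6\cdot2^i)$, induction and \eqref{eq:halving} show that $2^iS\subset W_i+E(2^i)$. The bounds for $|W_i'|$ telescope, leaving at most six factors in the numerator. Thus
\[
|2^iS|\le|E(2^i)|\prod_{i'=1}^i|W'_{i'}|\le|E(2^{i+4})|^7.
\]
For $k\ge1$, choose $i$ with $k\le2^i<2k$ and apply \eqref{eq:Et}.
\end{proof}

\begin{lemma}[Decomposition into levels]\label{lem:levels}
Let $a_n\ge0$ with $M(a)<\infty$, and let $j_0\ge0$ be an integer. For $j\ge j_0$ there are finite symmetric sets $S_j$ and subsets $\Gamma_j\subset S_j$, such that the $\Gamma_j$ partition the support of $a$ and
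\begin{equation}\label{eq:growth}
\log|kS_j|\le C\big(2^j+\sqrt{2^jk}\,\big)\qquad(k\ge0).
\end{equation}
Moreover, with $\eta_j:=\|a\mathbf 1_{\Gamma_j}\|_{\ell^2}$ and $\beta_j:=2^{j/2}\eta_j$,
\begin{equation}\label{eq:beta}
\sum_{j\ge j_0}\beta_j\le C\big(M(a)+2^{j_0/2}\|a\|_{\ell^2}\big).
\end{equation}
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:fernique}, let $S_j$ be the set given by Lemma~\ref{lem:sumset} for $B=\{\delta\le\epsilon_j\}$ and $\kappa=2^j$. Then \eqref{eq:growth} holds. Averaging $\delta^2$ over $B$ gives
\[
2\varepsilon_0\sum_{n\notin S_j}a_n^2\le\epsilon_j^2.
\]
As $\epsilon_j\to0$, each $n$ in the support of $a$ belongs to some $S_j$ with $j\ge j_0$. Put it in $\Gamma_j$ for the least such $j$. Then $\eta_{j_0}\le\|a\|_{\ell^2}$, and $\eta_j\le C\epsilon_{j-1}$ for $j>j_0$. Lemma~\ref{lem:fernique} gives \eqref{eq:beta}.
\end{proof}

\begin{remark}
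Conversely, any decomposition with \eqref{eq:growth} satisfies $M(a)\le C\sum_j\beta_j$, by Lemma~\ref{lem:nik} with $r=2^{j+1}$. So the existence of such a decomposition with $\sum_j\beta_j<\infty$ characterizes the almost surely bounded series.
\end{remark}

\section{Pairings}\label{sec:pairings}

In \cite{K25}, pairings are subtracted by renormalizing the product. The products in the Picard series are not renormalized, so we keep the pairings and build them into the norm. The merging estimate for this norm will be used at every level, so it must hold with constant $1$. We arrange this by weighting the pairings through a random coloring.

Fix the decomposition of Lemma~\ref{lem:levels}. A \emph{level} is an integer $j\ge j_0$ with $\Gamma_j\ne\emptyset$. Let $\mu_j$ be the probability measure on $\Gamma_j$ with $\mu_j(n)=a_n^2/\eta_j^2$.

\begin{definition}[Pairing norm]\label{def:norm}
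Let $J$ be a finite set, each element of which has a level. Let $H=H(n_J)\ge0$ be a tensor, where $n_\ell$ ranges over $\Gamma_j$ if $\ell$ has level $j$.

Let $\pi$ be a pairing of $J$ in which paired elements have equal levels. Give each pair one common frequency and each unpaired element its own frequency. Draw all of these independently, using $\mu_j$ at level $j$. Define
\[
\|H\|_\pi:=\E_{\text{paired}}\big(\E_{\text{unpaired}}H^2\big)^{1/2}.
\]
Next, color the elements of $J$ independently, an element of level $j$ receiving a uniform color from $\{j\}\times\{1,\dots,2^j\}$. Let $P_J(\pi)$ be the probability that the nonempty color classes are exactly the pairs of $\pi$ and the remaining singletons. Set
\[
\cN_J(H):=\sum_\pi P_J(\pi)\|H\|_\pi.
\]
\end{definition}

The functional $\cN_J$ is monotone and homogeneous. It satisfies $\cN_J(H)\le\max H$ and $\cN_\emptyset(H)=H$.

\begin{lemma}[Merging estimate and Minkowski inequalities]\label{lem:merge}
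Let $J$ and $K$ be disjoint.
\begin{enumerate}
\item[(a)] We have $\cN_{J\cup K}\big(H(n_J)H'(n_K)\big)\le\cN_J(H)\,\cN_K(H')$.
\item[(b)] If no level occurs in both $J$ and $K$, then $\cN_J(\cN_K(H))\le\cN_{J\cup K}(H)$ for every $H=H(n_J,n_K)$.
\item[(c)] If $H$ depends on a parameter in a measure space and $r\ge2$, then $\|\cN_J(H)\|_{L^r}\le\cN_J(\|H\|_{L^r})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\pi$ be a pairing of $J\cup K$. Let $\pi_J$ and $\pi_K$ consist of the pairs inside $J$ and inside $K$, and call the other pairs crossing. When the frequencies of all pairs are fixed, the $L^2$ norm of $HH'$ in the unpaired frequencies is the product of those of $H$ and $H'$. Apply the Cauchy--Schwarz inequality in the crossing frequencies, and then average over the other pairs. This gives
\[
\|HH'\|_\pi\le\|H\|_{\pi_J}\|H'\|_{\pi_K}.
\]
A coloring that produces $\pi$ produces $\pi_J$ on $J$ and $\pi_K$ on $K$, and the colorings of $J$ and $K$ are independent. So the sum of $P_{J\cup K}(\pi)$ over all $\pi$ with given $\pi_J$ and $\pi_K$ is at most $P_J(\pi_J)P_K(\pi_K)$. This proves (a).

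(b) There are no crossing pairs, and $P_{J\cup K}(\pi)=P_J(\pi_J)P_K(\pi_K)$. By Minkowski's inequality, the sum over $\pi_K$ and the average over the frequencies of its pairs can be moved outside the $L^2$ norm in the unpaired frequencies of $J$.

(c) This is Minkowski's inequality, since $\cN_J$ is an iterated norm with exponents $1$ and $2$.
\end{proof}

For $1\le k\le2^j$, let $r_{j,k}$ be the least even integer that is at least $\max(q,2^j/k)$. Then
\begin{equation}\label{eq:r}
2^j\le k\,r_{j,k}\le(q+3)2^j.
\end{equation}

\begin{lemma}[Random tensor estimate with pairings]\label{lem:RTE}
Let $(g_n)$ be as in Theorem~\ref{thm:quant}. Let $K$ consist of $k$ elements of level $j$, where $1\le k\le2^j$, and fix signs $(\iota_\ell)_{\ell\in K}$. For every deterministic $h:\Gamma_j^K\to\C^m$ and $r=r_{j,k}$,
\[
\Big\|\sum_{n_K}h(n_K)\prod_{\ell\in K}a_{n_\ell}g_{n_\ell}^{\iota_\ell}\Big\|_{L^r(\PP)}\le\big(e\sqrt{q+3}\,\beta_j\big)^k\,\cN_K(|h|).
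\]
\end{lemma}

\begin{proof}
We have $|\E g_n^b\overline{g_n}^{\,b'}|\le\E\gamma_n^{b+b'}$ for all $b,b'\ge0$. Indeed, both sides vanish if $b+b'$ is odd, and otherwise this follows from the moment hypothesis. Since $r$ is even, we may expand the $r$th power and compare term by term. The left side of the claim is therefore at most
\[
\Big\|\sum_{n_K}|h(n_K)|\prod_{\ell\in K}a_{n_\ell}\gamma_{n_\ell}\Big\|_{L^r(\PP)}.
\]
Expand this sum by \eqref{eq:wick}. The term of a pairing $\pi$ is a Wick polynomial of degree $k-2|\pi|$. The $\ell^2$ norm of its coefficients is
\[
\eta_j^k\Big(\E_{\text{unpaired}}\big(\E_{\text{paired}}|h|\big)^2\Big)^{1/2}\le\eta_j^k\,\big\||h|\big\|_\pi.
\]
By \eqref{eq:hyper} and \eqref{eq:r}, the total is at most
\[
\sum_\pi(rk)^{k/2-|\pi|}\eta_j^k\big\||h|\big\|_\pi\le\big(\sqrt{q+3}\,\beta_j\big)^k\sum_\pi2^{-j|\pi|}\big\||h|\big\|_\pi.
\]
Finally, write $N=2^j$ and $b=k-|\pi|\le N$. The geometric mean of $N,N-1,\dots,N-b+1$ is at least $(N!)^{1/N}\ge N/e$. Hence
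\[
P_K(\pi)=N^{-k}N(N-1)\cdots(N-b+1)\ge e^{-k}2^{-j|\pi|}.\qedhere
\]
\end{proof}

\section{The Proof of the Nonlinear Marcus--Pisier Theorem}

We work under the hypotheses of Theorem~\ref{thm:quant}, and our task is to bound $\sum_\sigma\|u_\sigma\|_{X_T}$ by $R$. Choose $j_0$ with $\lambda^2\le2^{j_0}<2\lambda^2$ and apply Lemma~\ref{lem:levels}. We reveal the random variables one level at a time. At each stage, a probabilistic lemma handles the light trees, and a deterministic lemma reduces the heavy trees to light ones.

Write
\[
e_n^\iota:=v_n^\iota e^{i\iota n\cdot x},\qquad\phi_i^\iota:=\sum_{n\in\Gamma_i}a_ng_n^\iota e_n^\iota.
\]
Almost surely $\sum_na_n^2|g_n|^2<\infty$, and then $u_0=\sum_{i,\iota}\phi_i^\iota$ in $L^2$.

\begin{definition}[Tensors of a decorated tree]\label{def:tensors}
A \emph{decorated tree} $\tau$ is a tree in which each leaf has a level and a sign. Let $k_i(\tau)$ be its number of leaves of level $i$.

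Fix a stage $j\ge j_0-1$, and let $J$ be the set of leaves of level greater than $j$. For frequencies $n_J$ as in Definition~\ref{def:norm}, define a function $h_\tau^j(n_J)$ of $(t,x)$ by the recursion of Definition~\ref{def:picard}. At a leaf $\ell$ of level $i$ and sign $\iota$, use the input $U(t)\phi_i^\iota$ if $i\le j$, and $U(t)e_{n_\ell}^\iota$ if $i>j$. Put
\[
\Theta_j(\tau):=\cN_J\big(\|h_\tau^j(n_J)\|_{X_T}\big),\qquad w_j(\tau):=\sum_{j_0\le i\le j}2^{-(j-i)/2}k_i(\tau).
\]
For $j\ge j_0$, we call $\tau$ \emph{light} at stage $j$ if $w_j(\tau)\le2^j$, and \emph{heavy} otherwise.
\end{definition}

The weight $w_j$ is additive over the leaves, and
\begin{equation}\label{eq:wrec}
w_j=k_j+2^{-1/2}w_{j-1}.
\end{equation}
A single leaf is always light. The quantity $\Theta_j(\tau)$ depends only on the $g_n$ of level at most $j$. We denote by $\PP_j$ the probability in the variables $(g_n)_{n\in\Gamma_j}$, with all the others held fixed.

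\begin{lemma}[Bernstein inequality for trees]\label{lem:bern}
There is an absolute constant $C_1$ such that, for $j\ge j_0$ and even $r\ge2$, each $h=h_\tau^j(n_J)$ satisfies
\[
\|h(t)\|_{L^\infty}\le\exp\bigg(\frac{C_1}{2}\Big(\frac{2^j}{r}+\sqrt{\frac{2^jw_j(\tau)}{r}}\,\Big)\bigg)\|h(t)\|_{L^r}.
\]
\end{lemma}

\begin{proof}
The Fourier support of $h(t)$ lies in a translate of $\Lambda:=\sum_{j_0\le i\le j}k_iS_i$. By \eqref{eq:growth} and the bound $k_i\le2^{(j-i)/2}w_j$,
\[
\log|\tfrac r2\Lambda|\le C\sum_{i\le j}\Big(2^i+2^{-(j-i)/4}\sqrt{2^jrw_j}\Big)\le C\Big(2^j+\sqrt{2^jrw_j}\Big).
\]
Now apply Lemma~\ref{lem:nik}.
\end{proof}

\begin{lemma}[Light trees]\label{lem:light}
Let $\tau$ be light at stage $j$, and let $k=k_j(\tau)$. If $k=0$, then $\Theta_j(\tau)=\Theta_{j-1}(\tau)$. If $k\ge1$, then for $r=r_{j,k}$,
\[
\|\Theta_j(\tau)\|_{L^r(\PP_j)}\le e^{C_1w_j(\tau)}\big(e\sqrt{q+3}\,\beta_j\big)^k\,\Theta_{j-1}(\tau).
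\]
\end{lemma}

\begin{proof}
The case $k=0$ is immediate from the definition. Otherwise $1\le k\le w_j\le2^j$. Let $K$ be the set of leaves of level $j$. By multilinearity,
\[
h_\tau^j(n_J)=\sum_{n_K}h_\tau^{j-1}(n_J,n_K)\prod_{\ell\in K}a_{n_\ell}g_{n_\ell}^{\iota_\ell},
\]
and the tensor $h_\tau^{j-1}$ is deterministic under $\PP_j$. Since $2^j/r\le k\le w_j$, the factor in Lemma~\ref{lem:bern} is at most $e^{C_1w_j}$. Use that lemma, Fubini's theorem, and then Lemma~\ref{lem:RTE} at each point $x$. With $\Xi:=e^{C_1w_j}(e\sqrt{q+3}\,\beta_j)^k$, we obtain for every $t$ and $n_J$
\[
\big\|\|h_\tau^j(n_J)(t)\|_{L^\infty}\big\|_{L^r(\PP_j)}\le\Xi\,\cN_K\big(\|h_\tau^{j-1}(n_J,n_K)(t)\|_{L^\infty}\big).
\]
Take the $L^q(dt/T)$ norm. On the left, use Minkowski's inequality and $r\ge q$. On the right, use Lemma~\ref{lem:merge}(c) and $q\ge2$. This gives
\[
\big\|\|h_\tau^j(n_J)\|_{X_T}\big\|_{L^r(\PP_j)}\le\Xi\,\cN_K\big(\|h_\tau^{j-1}(n_J,n_K)\|_{X_T}\big).
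\]
To conclude, apply $\cN_J$ and use Lemma~\ref{lem:merge}(c) on the left and Lemma~\ref{lem:merge}(b) on the right.
\end{proof}

By a subtree we mean a vertex together with all its descendants. Let $\tau$ be heavy at stage $j$. Its maximal light subtrees $\tau^{(1)},\dots,\tau^{(N)}$ partition its leaves, and we call them the \emph{pieces} of $\tau$. Replacing each piece by a leaf produces an undecorated tree, the \emph{skeleton} of $\tau$. The skeleton and the ordered list of pieces determine $\tau$.

\begin{lemma}[Heavy trees]\label{lem:heavy}
Let $\tau$ be heavy at stage $j$, with skeleton $\sigma$ and pieces $\tau^{(1)},\dots,\tau^{(N)}$. For every value of the random variables,
\[
\Theta_j(\tau)\le e^{2C_1w_j(\tau)}\,c(\sigma)\prod_{l=1}^N\Theta_j(\tau^{(l)}).
\]
\end{lemma}

\begin{proof}
Fix $n_J$ and drop it, along with the stage $j$, from the notation. Define
\[
\Pi(\tau):=c(\sigma)\prod_l\|h_{\tau^{(l)}}\|_{X_T}
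\]
for a heavy tree, and $\Pi(\tau):=\|h_\tau\|_{X_T}$ for a light one. If $\tau$ is heavy and the subtrees below its root are $\tau_1,\dots,\tau_b$, then $\Pi(\tau)=Tc_b\prod_i\Pi(\tau_i)$.

Let $\theta(w):=\sqrt{2^jw}$. We claim that every heavy $\tau$, of weight $w$, satisfies
\begin{equation}\label{eq:claim}
\sup_t\|h_\tau(t)\|_{L^2}\le e^{2C_1w-2C_1\theta(w)}\,\Pi(\tau).
\end{equation}
For a heavy tree, Lemma~\ref{lem:bern} with $r=2$ costs at most $e^{C_1\theta(w)}$. So \eqref{eq:claim} implies
\begin{equation}\label{eq:claim2}
\|h_\tau\|_{X_T}\le e^{2C_1w-C_1\min(w,\theta(w))}\,\Pi(\tau).
\end{equation}
The bound \eqref{eq:claim2} holds trivially for light trees.

We prove \eqref{eq:claim} by induction on the depth. If all the $\tau_i$ are light, then \eqref{eq:duhamel} bounds the left side by $\Pi(\tau)$. This suffices because $\theta(w)\le w$.

Otherwise, let $\tau_{i_0}$ have the largest of the weights $w^{(1)},\dots,w^{(b)}$ of the subtrees $\tau_i$. It is heavy. In \eqref{eq:duhamel}, use \eqref{eq:claim} for $\tau_{i_0}$ and \eqref{eq:claim2} for the others. The result is $\Pi(\tau)$ times the exponential of
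\[
2C_1w-2C_1\theta(w^{(i_0)})-C_1\sum_{i\ne i_0}\min\big(w^{(i)},\theta(w^{(i)})\big).
\]
Since $\theta$ is concave and $w^{(i_0)}\ge\max(2^j,w^{(i)})$ for all $i$,
\[
\theta(w)-\theta(w^{(i_0)})\le\frac12\sum_{i\ne i_0}w^{(i)}\sqrt{\frac{2^j}{w^{(i_0)}}}\le\frac12\sum_{i\ne i_0}\min\big(w^{(i)},\theta(w^{(i)})\big).
\]
This proves \eqref{eq:claim}.

By \eqref{eq:claim2}, we have $\|h_\tau\|_{X_T}\le e^{2C_1w}\Pi(\tau)$ for every $n_J$. Distinct pieces involve disjoint subsets of $J$, so the lemma follows from Lemma~\ref{lem:merge}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Set $L:=3(3C_1+1)$ and $A:=e^{4+4L/3}\sqrt{q+3}$. For $j\ge j_0-1$, define
\[
z_j(\tau):=e^{Lw_j(\tau)}\prod_{i>j}(A\beta_i)^{k_i(\tau)},\qquad\Psi_j:=\sum_\tau z_j(\tau)\Theta_j(\tau),
\]
where the sum runs over all decorated trees. The weight $z_j$ is multiplicative over the leaves. We will show that $\Psi_j\le7R/8$ for all $j$, with the required probability.

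\emph{The initial stage.} At stage $j_0-1$ all inputs are plane waves. Each $h_\tau^{j_0-1}(n_J)(t)$ then has a single Fourier mode, so its $L^\infty$ and $L^2$ norms agree. By \eqref{eq:duhamel} and induction, $\Theta_{j_0-1}(\tau)\le c(\sigma)$, where $\sigma$ is the underlying tree. By \eqref{eq:beta}, we can choose $C_q$ so that $2A\sum_i\beta_i\le R/8$. Summing over signs and levels and using Lemma~\ref{lem:treesum}, we find
\begin{equation}\label{eq:start}
\Psi_{j_0-1}\le\cG\Big(2A\sum_i\beta_i\Big)\le R/4.
\end{equation}

\emph{The light trees.} Let $j\ge j_0$. For $0\le k\le2^j$, put
\[
Y_{j,k}:=\sum_{\substack{\tau\text{ light at stage }j\\k_j(\tau)=k}}e^{(2C_1+1)w_j(\tau)}z_j(\tau)\Theta_j(\tau),\qquad Y_j:=\sum_kY_{j,k}.
\]
Let $\Psi_{j-1,k}$ be the part of $\Psi_{j-1}$ that comes from trees with $k_j(\tau)=k$. By \eqref{eq:wrec} and the choice of $L$,
\[
(L+3C_1+1)w_j=\tfrac43Lw_j\le\tfrac43Lk_j+Lw_{j-1}.
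\]
Hence Lemma~\ref{lem:light}, the triangle inequality and the choice of $A$ give $Y_{j,0}\le\Psi_{j-1,0}$ and
\[
\|Y_{j,k}\|_{L^{r_{j,k}}(\PP_j)}\le e^{-3k}\,\Psi_{j-1,k}\qquad(1\le k\le2^j).
\]
By Markov's inequality and \eqref{eq:r}, the event $Y_{j,k}>\Psi_{j-1,k}$ has probability at most $e^{-3\cdot2^j}$. Since
\[
\sum_{j\ge j_0}2^je^{-3\cdot2^j}\le e^{-2^{j_0}}\le e^{-\lambda^2},
\]
with probability at least $1-e^{-\lambda^2}$ we have
\begin{equation}\label{eq:good}
Y_j\le\Psi_{j-1}\qquad\text{for all }j\ge j_0.
\end{equation}
We remain on this event from now on.

\emph{The heavy trees.} If $\tau$ is heavy at stage $j$, then $e^{-w_j(\tau)}\le e^{-2^j}$. Lemma~\ref{lem:heavy} therefore gives
\[
z_j(\tau)\Theta_j(\tau)\le e^{-2^j}c(\sigma)\prod_le^{(2C_1+1)w_j(\tau^{(l)})}z_j(\tau^{(l)})\Theta_j(\tau^{(l)}).
\]
Summing over all skeletons and all lists of light pieces, and adding the light trees, we obtain
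\[
\Psi_j\le Y_j+e^{-2^j}\cG(Y_j).
\]
If $\Psi_{j-1}\le7R/8$, then \eqref{eq:good} and Lemma~\ref{lem:treesum} yield $\Psi_j\le\Psi_{j-1}+e^{-2^j}R$. As $\sum_{j\ge0}e^{-2^j}<0.53$, induction from \eqref{eq:start} shows that $\Psi_j\le0.78R<7R/8$ for every $j$.

\emph{Conclusion.} Fix a decorated tree $\tau$. Once $j$ is at least its largest level, $h_\tau^j$ is a function $h_\tau$ independent of $j$, with $\Theta_j(\tau)=\|h_\tau\|_{X_T}$ and $z_j(\tau)\ge1$. Letting $j\to\infty$, we get
\[
\sum_\tau\|h_\tau\|_{X_T}\le R.
\]
By \eqref{eq:duhamel}, the map $\cI F_b$ is continuous and multilinear from $X_T^b$ to $C([0,T];L^2)$. Induction on the depth then shows that $u_\sigma$ is the sum of the $h_\tau$ over all decorations $\tau$ of $\sigma$. Thus $\sum_\sigma\|u_\sigma\|_{X_T}\le R$. The same continuity shows that $u=\sum_\sigma u_\sigma$ is a solution and belongs to $C([0,T];L^2)$.

If $u'$ is another solution in the class \eqref{eq:class}, then
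\[
\|(u-u')(t)\|_{L^2}\le\int_0^t\Phi'\big(\|u(s)\|_{L^\infty}+\|u'(s)\|_{L^\infty}\big)\|(u-u')(s)\|_{L^2}\,ds.
\]
The first factor of the integrand is integrable because $q\ge p$. Gronwall's inequality gives $u=u'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). Then $M(a)<\infty$ by the theorem of Marcus and Pisier. Classical variables satisfy the hypotheses of Theorem~\ref{thm:quant}. The pair $(u_0,\overline{u_0})$ has the form \eqref{eq:data}, with the phases of the $a_n$ absorbed into the vectors $v_n^\iota$. For each $\lambda\ge1$, that theorem provides some $T>0$ such that the Picard series converges absolutely in $X_T$ with probability at least $1-e^{-\lambda^2}$. Letting $\lambda\to\infty$ proves (ii).

The system for $(u,\overline u)$ and its data are invariant under $(u_1,u_2)\mapsto(\overline{u_2},\overline{u_1})$. By uniqueness, the two components of the sum are conjugate. The first one is therefore the unique solution of \eqref{eq:scalar} in the class \eqref{eq:class}.

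If (i) fails, then $M(a)=\infty$. For each $t$, the linear solution is a series \eqref{eq:series} with coefficients $e^{-it\omega(n)}a_n$, so it is almost surely unbounded. By Fubini's theorem, it is almost surely unbounded for almost every $t$. The first term of the Picard series then belongs to no $X_T$, and (ii) fails.
\end{proof}

\end{document}
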